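# Regularized Tyler's Scatter Estimator: A Projection Formula with Uniform Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized Tyler's scatter estimator is defined by a nonlinear fixed-point equation, which is solvable exactly when no subspace contains too many samples. We ask what this condition counts, and whether the estimator can be written down without iterating. We tensor each sample with an independent Gaussian vector in $\mathbb R^m$ and project onto the orthogonal complement of the resulting vectors. The normalized partial trace of this projection approximates the inverse of the estimator, and the existence condition becomes a dimension count. In dimension $K$ with shrinkage parameter $\alpha_0$, the mean of the formula has trace-norm error $O(d\log^3m/m)$, where $d=K/(1+\alpha_0)$. The constant is absolute, the bound holds for every sample, and the order $d/m$ cannot be improved. When the estimator does not exist, the same formula gives the singular limit of the inverted fixed-point iterates.

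## I. Introduction

Beamformers, adaptive detectors and minimum variance portfolios are all built from an inverse covariance matrix, which often has to be estimated from a few heavy-tailed observations. Tyler's estimator [1] handles the heavy tails, since it uses only the directions of the samples. It needs the number of samples $N$ to exceed the dimension $K$, however, and several shrinkage versions have been proposed to remove this restriction [2]–[4].

Sun, Babu and Palomar [5] proved that Wiesel's penalty and a Kullback–Leibler (KL) penalty give the same estimator up to scale. They also proved that it exists if and only if every nonzero proper subspace $V$ contains a fraction less than $(1+\alpha_0)\dim(V)/K$ of the samples, where $\alpha_0$ is the shrinkage parameter. Related conditions were found in [6], [7]. The KL estimator with target $T$ also obeys the identity $\mathrm{Tr}(\hat\Sigma^{-1}T)=K$ for all data [5], [6].

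The first of these facts resembles a criterion for linear independence, and the second resembles the trace of a projection. Yet the estimator is the solution of a nonlinear equation. Its known explicit approximations [8], [9] rely on a probabilistic model for the samples and on the dimension being large. This raises the question of whether there is an actual projection behind the estimator, for every sample.

In this paper we show that there is. First, we lift the samples to $\mathbb R^K\otimes\mathbb R^m$ and prove that the log-volume of the lifted samples reproduces the minimum of the penalized cost function. Second, we deduce that a partial trace of the projection associated with them reproduces $\hat\Sigma^{-1}$. Neither error bound depends on the conditioning of the data or on the distance to the existence threshold. Third, we show that the error of the formula is optimal up to logarithmic factors. Repeating the samples makes the error as small as we wish. Even without repetition it is $O(\log^3N/N)$ for fixed $K$ and $\alpha_0$, which is below the statistical scale $N^{-1/2}$.

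Three lines of earlier work are close to ours.

- Dereziński, Liang, Liao and Mahoney [10] approximate the expected projection off $n$ identically distributed random vectors by the solution of a fixed-point equation, and we borrow their informal derivation. Their theorem requires the stable rank of the model to exceed $n$. Our vectors have different covariances, each of rank $m$, and $n/m$ can be arbitrarily large.
- Tensor lifts are standard in operator scaling [11], which was linked to Tyler's estimator in [12]. Mai and Speicher [13] expressed the Fuglede–Kadison determinant of a matrix-valued semicircular element through Gurvits's capacity; see also [14]. This is the analogue at $m=\infty$ of our determinant estimate, and it makes a limit for each fixed sample plausible. Finite-$m$ comparisons of Gaussian and free resolvents [15] deteriorate near the real axis, whereas a projection corresponds to spectral parameter zero.
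- Barvinok [16] bounded Gaussian log-determinants with an error of order $n$, the number of columns. Smaller errors are known for independent entries under connectivity assumptions [17]. We follow Barvinok in revealing one column at a time, and a new inequality (Lemma 12) reduces the error to $O(n\log^2m/m)$ for arbitrary lifted samples.

To our knowledge, the projection formula for the estimator and the uniform bounds are new.

Section II reviews the estimator. Section III states the formula, proves the error bounds and shows their sharpness. Section IV gives the resulting algorithm, and Section V concludes. The determinant estimate is proved in the Appendix.

### Notation

The spectral, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. We write $\otimes$ for the Kronecker product, $\circ$ for the entrywise product and $A^+$ for the pseudoinverse. The partial trace $\mathrm{Tr}_m$ is the linear map from $Km\times Km$ to $K\times K$ matrices with $\mathrm{Tr}_m(A\otimes B)=\mathrm{Tr}(B)A$. It preserves positive semidefiniteness, and $\mathrm{Tr}(H\,\mathrm{Tr}_mM)=\mathrm{Tr}((H\otimes I)M)$.

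The letter $C$ denotes an absolute constant that may change between occurrences. The samples are deterministic throughout, and $\mathbb E$ refers only to auxiliary randomness.

## II. Regularized Covariance Matrix Estimation

Let $x_1,\dots,x_N\in\mathbb R^K$ be nonzero, let $T\succ0$ and $\alpha_0>0$, and put
$$d=\frac{K}{1+\alpha_0}.$$
The KL penalized cost function of [5] is
$$L^{\rm KL}(\Sigma)=(1+\alpha_0)\log\det\Sigma+\frac KN\sum_{i=1}^N\log(x_i^T\Sigma^{-1}x_i)+\alpha_0\mathrm{Tr}(\Sigma^{-1}T),$$
and its stationary points solve
$$\Sigma=\frac dN\sum_{i=1}^N\frac{x_ix_i^T}{x_i^T\Sigma^{-1}x_i}+\frac{\alpha_0}{1+\alpha_0}T.\tag{1}$$
Let $N(V)$ be the number of samples in $V$. By [5, Sec. III-B], equation (1) has a positive definite solution $\hat\Sigma$ if and only if
$$\frac{N(V)}N<\frac{\dim V}{d}\quad\text{for every nonzero proper subspace }V.\tag{2}$$
The solution is then unique and minimizes $L^{\rm KL}$.

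We replace $x_i$ by $T^{-1/2}x_i$ and set $S=\frac{1+\alpha_0}{\alpha_0}T^{-1/2}\Sigma T^{-1/2}$. Equation (1) becomes
$$S=\mathcal M_d(S):=I+\frac dN\sum_{i=1}^N\frac{x_ix_i^T}{x_i^TS^{-1}x_i}.\tag{3}$$
In these coordinates, Algorithm 2 of [5] is $S_{t+1}=\mathcal M_d(S_t)$. We start it at $S_0=I$. The next lemma defines the matrix to be approximated, whether or not (2) holds.

**Lemma 1.** *The matrices $S_t^{-1}$ decrease to a limit $P_d$ with $0\preceq P_d\preceq I$. This limit is nonsingular if and only if (3) has a solution, and the solution is then $P_d^{-1}$. In that case $\mathrm{Tr}\,P_d=K-d$, and $\|P_\delta-P_d\|_1=d-\delta$ for $0<\delta\le d$.*

*Proof.* The map $\mathcal M_d$ preserves the order $\preceq$, and $S_1\succeq S_0$. Hence $S_t$ increases and $P_d$ exists. A solution $S$ satisfies $S\succeq I$, so $S\succeq S_t$ for all $t$, and $P_d\succ0$. Conversely, if $P_d\succ0$, then $P_d^{-1}$ solves (3) by continuity. Multiplying (3) by $P_d$ and taking traces gives $K=\mathrm{Tr}\,P_d+d$. The iterates also increase with $d$, so $P_\delta\succeq P_d\succ0$, and the difference has trace $d-\delta$. ∎

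## III. The Projection Formula

**Definition 2.** Choose an integer $r\ge1$ with $rN>d$, and set
$$n=rN,\qquad m=\lceil n/d\rceil\ge2,\qquad \ell=1+\log m.$$
Let $y_1,\dots,y_n$ list each sample $r$ times, and let $g_1,\dots,g_n$ be independent $\mathcal N(0,I_m)$ vectors. The *lifted samples* are $z_j=y_j\otimes g_j$, and $Z=[z_1,\dots,z_n]$. With $\Pi$ the orthogonal projection onto their span, define
$$\hat P=\frac1m\mathrm{Tr}_m(I-\Pi).$$

Write $Y=[y_1,\dots,y_n]$, $G=Y^TY$ and $\Gamma_{jk}=g_j^Tg_k$. Then $Z^TZ=G\circ\Gamma$ and $\mathrm{Tr}_m(z_jz_k^T)=\Gamma_{jk}y_jy_k^T$, so
$$\hat P=I-\frac1m\,Y\big[(G\circ\Gamma)^+\circ\Gamma\big]Y^T.\tag{4}$$

We begin with the intuition, taking $n=dm$. The space $V\otimes\mathbb R^m$ has dimension $m\dim V$ and contains $rN(V)$ lifted samples. These can be linearly independent only if $rN(V)\le m\dim V$, which is (2) with equality allowed.

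Conversely, if this inequality holds for every $V$, Edmonds's theorem [18] splits the list into $m$ linearly independent sets. Giving each set its own coordinate vector in $\mathbb R^m$ shows that $\det(Z^TZ)$ is a nonzero polynomial in the $g_j$. The lifted samples are then almost surely independent, and $\mathrm{Tr}\,\hat P=K-d$. Thus the existence condition and the trace identity are both dimension counts.

To see informally why (3) appears, let $Q_j$ project off all lifted samples except the $j$th. Then
$$\Pi=\sum_j\frac{z_jz_j^TQ_j}{z_j^TQ_jz_j}.$$
In the manner of [10], replace every $Q_j$ and $I-\Pi$ by $P\otimes I$. The partial trace of the identity becomes
$$I-P=\frac1m\sum_j\frac{y_jy_j^TP}{y_j^TPy_j},$$
which is (3) with $S=P^{-1}$. The denominators can be arbitrarily small and need not concentrate, so our proof takes a different route.

**Theorem 3.** *For all nonzero samples, all $\alpha_0>0$ and all $r$ as in Definition 2, the following hold.*

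*(i) The mean satisfies*
$$\|\mathbb E\hat P-P_d\|_1\le C\,\frac{d\,\ell^3}{m}.$$

*(ii) For each symmetric $H$ with $\|H\|\le1$ and each $u\ge0$, with probability at least $1-2e^{-u}$,*
$$\big|\mathrm{Tr}\,H(\hat P-P_d)\big|\le C\,\frac{\ell\,(d\ell^2+u)}{m}.$$

*(iii) A single draw satisfies $\mathbb E\|\hat P-P_d\|_F^2\le C d\ell^3/m$.*

**Remark 4.** When the estimator exists, $\|I-P_d\|_1=d$. Part (i) therefore recovers the data-dependent part of the inverse with relative error $C\ell^3/m$, in any dimension. By (ii) and the Borel–Cantelli lemma, $\hat P\to P_d$ almost surely as $r\to\infty$. Under (2) this gives the exact representation
$$\hat\Sigma^{-1}=\frac{1+\alpha_0}{\alpha_0}\,T^{-1/2}\Big(\lim_{r\to\infty}\hat P\Big)T^{-1/2}.$$
By the equivalence proved in [5], Wiesel's estimator has the same representation up to scale.

### A. The Minimum Cost as a Log-Volume

For any vectors $y_1,\dots,y_n$ and any integer $m\ge2$, put $\delta=n/m$, $D=\det(Z^TZ)$ and
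$$c=\inf_{w_1,\dots,w_n>0}\Big\{m\log\det\Big(I+\sum_jw_jy_jy_j^T\Big)-\sum_j\log w_j\Big\}-n.\tag{5}$$
The determinant in (5) is a polynomial in $w$ with nonnegative coefficients, so the objective is convex in $(\log w_j)$.

Suppose that (3), for the samples $y_j$ and the parameter $\delta$, has a solution. Then the weights
$$w_j^\star=\frac1{m\,y_j^TP_\delta y_j}\quad\text{satisfy}\quad I+\sum_jw_j^\star y_jy_j^T=P_\delta^{-1}.\tag{6}$$
They are stationary in (5), hence optimal. In particular, when $\delta=d$, the number $c$ equals $\frac m{1+\alpha_0}\min L^{\rm KL}$ plus a term that does not depend on the samples.

**Theorem 5.** *If $c>-\infty$, then*
$$|\mathbb E\log D-c|\le C\delta\ell^2,\qquad \mathbb E\exp\big(\tfrac18|\log D-c|\big)\le2\exp(C\delta\ell^2).$$

*Proof.* See the Appendix. ∎

### B. From the Cost Function to the Estimator

The matrices $\hat P$ and $P_\delta$ are obtained by differentiating $\log D$ and $c$ with respect to the inner product on $\mathbb R^K$. Theorem 5 holds for every inner product, and the following lemma lets us differentiate it at the price of one logarithm.

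**Lemma 6.** *Let $q=\lceil\log_2m\rceil$. There are points $t_1,\dots,t_{2q}\in[-\frac12,\frac12]$ and weights $\beta_i\ge0$ with sum one, depending only on $q$, with the following property. If $\nu,\nu'$ are probability measures on $[-1,1]$ and $h(t)=\int\log(1+t\lambda)\,(\nu-\nu')({\rm d}\lambda)$, then*
$$|h'(0)|\le2q\Big(\sum_i\beta_i|h(t_i)|+\frac2m\Big).$$

*Proof.* M. Riesz's interpolation formula [19] states that every trigonometric polynomial $f$ of degree at most $q$ satisfies
$$f'(0)=q\sum_{i=1}^{2q}(-1)^{i+1}\beta_if(\theta_i),\qquad\theta_i=\frac{(2i-1)\pi}{2q},\qquad\beta_i=\frac1{4q^2\sin^2(\theta_i/2)},$$
where $\sum_i\beta_i=1$. Let $p$ be the Taylor polynomial of $h$ of degree $q$. The Taylor coefficients of $h$ are bounded by $2$, so $|h-p|\le2^{1-q}\le2/m$ on $[-\frac12,\frac12]$. Apply the formula to $f(\theta)=p(\frac12\sin\theta)$, and take $t_i=\frac12\sin\theta_i$. ∎

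*Proof of Theorem 3.* Repeating the samples does not change $\mathcal M_d$, so we regard $y_1,\dots,y_n$ as the sample. The choice of $m$ gives $0\le d-\delta\le d/m$. Fix a symmetric $H$ with $\|H\|\le1$.

In the first two steps we assume that the $y_j$ are linearly independent. Since $n>d$, condition (2) then holds for both $d$ and $\delta$.

*Step 1: integral representations.* For $|t|\le\frac12$, let $F(t)$ and $c(t)$ be the values of $\log D$ and $c$ for the vectors $(I+tH)^{1/2}y_j$, using the same $g_j$ for all $t$. These vectors are independent, so $c(t)$ is finite by (6).

Let $\nu$ be the empirical eigenvalue distribution of the compression of $H\otimes I$ to the range of $Z$. It is supported on $[-1,1]$, and
$$\frac{F(t)-F(0)}n=\int\log(1+t\lambda)\,\nu({\rm d}\lambda),\qquad F'(0)=m\,\mathrm{Tr}\,H(I-\hat P).\tag{7}$$

To obtain the same representation for $c$, repeat every $y_j$ exactly $k$ times and replace $m$ by $km$. This leaves $\delta$ unchanged. By the arithmetic–geometric mean inequality, we may give all copies of a vector the same weight in (5). Hence $c(t)$ becomes $kc(t)+kn\log k$.

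Apply Theorem 5 to the repeated list at $t$ and at $0$, and divide by $kn$. If $\nu_k$ is the mean of the measure in (7) for that list, we obtain
$$\Big|\frac{c(t)-c(0)}n-\int\log(1+t\lambda)\,\nu_k({\rm d}\lambda)\Big|\le\frac{C(1+\log km)^2}{km}.$$
Any weak limit point $\nu'$ of $(\nu_k)$ therefore satisfies
$$\frac{c(t)-c(0)}n=\int\log(1+t\lambda)\,\nu'({\rm d}\lambda),\qquad|t|\le\tfrac12.\tag{8}$$

In particular, $c$ is differentiable at $0$. With $W=P_\delta^{-1}-I$, equations (5) and (6) give
$$c(t)\le m\log\det\big(I+(I+tH)W\big)-\sum_j\log w_j^\star-n,$$
with equality at $t=0$. The derivatives at $0$ must agree, so $c'(0)=m\,\mathrm{Tr}\,H(I-P_\delta)$.

*Step 2: differentiation.* Put $\Delta(t)=F(t)-c(t)$ and $h(t)=(\Delta(t)-\Delta(0))/n$. By (7) and (8), Lemma 6 applies to both $h$ and $\mathbb Eh$. Moreover,
$$\delta\,h'(0)=\mathrm{Tr}\,H(P_\delta-\hat P).$$
Theorem 5 gives $|\mathbb Eh(t)|\le C\ell^2/m$. Since $q\le2\ell$, it follows that
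$$|\mathrm{Tr}\,H(\mathbb E\hat P-P_\delta)|\le C\delta\ell^3/m.$$

For a single draw, Lemma 6 gives
$$|\mathrm{Tr}\,H(\hat P-P_\delta)|\le\frac{4q}m(X+\delta),\qquad X=\frac12|\Delta(0)|+\frac12\sum_i\beta_i|\Delta(t_i)|.$$
By convexity and Theorem 5, $\mathbb Ee^{X/8}\le2e^{C\delta\ell^2}$. Thus $X\le C\delta\ell^2+8u$ with probability at least $1-2e^{-u}$.

By Lemma 1, replacing $P_\delta$ by $P_d$ costs at most $d/m$. This proves (ii) for independent samples, and taking the supremum over $H$ in the bound on the mean proves (i).

*Step 3: arbitrary samples.* For $\varepsilon>0$, the vectors $\tilde y_j=(y_j,\varepsilon e_j)\in\mathbb R^{K+n}$ are linearly independent. Keep $d$, $n$, $m$ and the $g_j$ unchanged. We mark the resulting matrices with a tilde and write $[A]$ for the leading $K\times K$ block of $A$.

The leading block of the projection formula for these vectors is
$$I-\frac1m\mathrm{Tr}_m\Big(Z\big(Z^TZ+\varepsilon^2\,\mathrm{diag}(\|g_j\|^2)\big)^{-1}Z^T\Big).$$
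It is bounded and tends almost surely to $\hat P$ as $\varepsilon\to0$.

We claim that $[\tilde P_d]\to P_d$ as well. Every $A\succ0$ satisfies $A^{-1}\succeq[A]^{-1}\oplus0$. Hence $[\tilde S_t]\preceq S_t$ implies $\tilde y_j^T\tilde S_t^{-1}\tilde y_j\ge y_j^TS_t^{-1}y_j$, which in turn implies $[\tilde S_{t+1}]\preceq S_{t+1}$. By induction, $[\tilde S_t^{-1}]\succeq[\tilde S_t]^{-1}\succeq S_t^{-1}$ for all $t$. Therefore
$$P_d\preceq[\tilde P_d]\preceq[\tilde S_t^{-1}].$$
For fixed $t$, the right side tends to $S_t^{-1}$ as $\varepsilon\to0$. Letting $t\to\infty$ proves the claim. We now apply Step 2 with $H\oplus0$ and let $\varepsilon\to0$, which gives (i) and (ii) in general.

*Step 4: mean-square error.* Deleting one lifted sample changes $\Pi$ by a projection of rank at most one. It therefore changes $\hat P$ by at most $1/m$ in Frobenius norm. The Efron–Stein inequality gives
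$$\mathbb E\|\hat P-\mathbb E\hat P\|_F^2\le n/m^2\le d/m.$$
Also $\|\mathbb E\hat P-P_d\|\le1$, so $\|\mathbb E\hat P-P_d\|_F^2\le\|\mathbb E\hat P-P_d\|_1$. Together with (i), these bounds give (iii). ∎

### C. Sharpness of the Rate

We close this section by showing that only the logarithms in Theorem 3(i) can be improved.

**Proposition 7.** *There is an $m_0$ with the following property. For all integers $m\ge m_0$ and $d\ge1$, there is a sample with $K=2d$ and $N=dm$ for which the estimator exists and, with $r=1$,*
$$\|\mathbb E\hat P-P_d\|_1\ge\frac d{12m}.$$

*Proof.* In each of $d$ orthogonal planes, take $m-1$ copies of $e_1$ and one copy of $x=(\sqrt{2m-1},1)^T$. Both (3) and the projection split over the planes, so it suffices to treat $d=1$.

The matrix
$$S=I+2(m-1)e_1e_1^T+\frac{xx^T}{2(m-1)}$$
satisfies
$$\det S=\frac{m(2m-1)}{m-1},\qquad e_1^TS^{-1}e_1=\frac1{2m},\qquad x^TS^{-1}x=\frac{2(m-1)}m.$$
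It therefore solves (3), and $m(P_d)_{11}=\frac12$.

The lifted copies of $e_1$ almost surely span $e_1\otimes v^\perp$ for a unit vector $v\in\mathbb R^m$. The component of the last lifted sample $x\otimes g$ orthogonal to this space is
$$\sqrt{2m-1}\,\xi\,e_1\otimes v+e_2\otimes g,\qquad\xi=v^Tg\sim\mathcal N(0,1).$$
Consequently, as $m\to\infty$,
$$m\,\mathbb E\hat P_{11}=\mathbb E\frac{\|g\|^2}{\|g\|^2+(2m-1)\xi^2}\longrightarrow\mathbb E\frac1{1+2\xi^2}=\frac{\sqrt\pi}2e^{1/4}\,\mathrm{erfc}(\tfrac12)>0.545.$$
Both $\hat P$ and $P_d$ have trace one, so their second diagonal entries differ by the opposite amount. The trace norm is at least the sum of the absolute diagonal entries, which exceeds $0.09/m$ for large $m$. ∎

**Remark 8.** In this example the ratio $\mathbb E\hat P_{11}/(P_d)_{11}$ does not tend to one. The additive error in Theorem 3 therefore cannot be replaced by a multiplicative error in the order $\preceq$ that vanishes uniformly over samples.

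## IV. Algorithm

Formula (4) can be evaluated without forming the lifted samples.

> **Algorithm 1: projection form of the shrinkage estimator**
>
> 1. Choose $r$ with $n=rN>d$, and set $m=\lceil n/d\rceil$.
> 2. Form $Y$ from $r$ copies of each original sample, multiplied by $T^{-1/2}$.
> 3. Draw $g_1,\dots,g_n$ and compute $\hat P$ from (4).
> 4. Return $\frac{1+\alpha_0}{\alpha_0}T^{-1/2}\hat PT^{-1/2}$ as the inverse scatter estimate.

Rescaling a sample does not change $\Pi$. The output therefore depends only on the directions of the samples, and it is distribution-free over the elliptical family in the same sense as Tyler's estimator. It is defined even when (2) fails. The algorithm inverts one $n\times n$ matrix, and we do not claim that this is cheaper than iterating on well-conditioned data.

The smallest choice $r=1$ is already accurate when $N$ is large.

**Corollary 9.** *Let $N>d$ and $r=1$. For every sample and every $u\ge0$, with probability at least $1-2e^{-u}$,*
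$$\|\hat P-P_d\|\le C\,\frac{d\,\ell\,(d\ell^2+K+u)}N.$$
*In particular, for fixed $K$ and $\alpha_0$, $\sqrt N(\hat P-P_d)\to0$ in probability, uniformly over samples.*

*Proof.* Take a $\frac14$-net of the unit sphere with at most $9^K$ points. For symmetric $A$, the norm $\|A\|$ is at most twice the maximum of $|v^TAv|$ over the net. Apply Theorem 3(ii) to each $H=vv^T$, with $u+K\log9$ in place of $u$, and use $m\ge N/d$. ∎

Thus, in fixed dimension, every central limit theorem at scale $\sqrt N$ for the inverse shrinkage estimator holds for Algorithm 1 as well, whatever the distribution or dependence of the samples.

## V. Conclusion

We have represented the inverse of the regularized Tyler's estimator as a limit of partial traces of orthogonal projections. In this representation, the existence condition of [5] is the strict form of a linear independence criterion, the trace identity records a rank, and the minimum cost is a log-volume. The error bound holds for every sample, on both sides of the existence threshold, and is optimal up to logarithmic factors. We have not determined whether these factors are necessary, or whether a single draw attains the trace-norm bound proved for the mean.

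## VI. Appendix: Proof of Theorem 5

Both $D=\det(G\circ\Gamma)$ and $c$ depend on the vectors only through $G$. Their values at $G+\varepsilon I$ decrease to their values at $G$ as $\varepsilon\downarrow0$; for $c$, this follows by exchanging two infima. By monotone convergence and Fatou's lemma, it suffices to treat $G\succ0$.

We therefore assume that **the $y_j$ are linearly independent**. The Schur product theorem gives
$$\lambda_{\min}(G)\,\mathrm{diag}(\|g_j\|^2)\preceq G\circ\Gamma\preceq\lambda_{\max}(G)\,\mathrm{diag}(\|g_j\|^2).$$
Thus $D>0$ whenever all $g_j\ne0$, and the log-determinants below are integrable.

Write $A_j=\mathbb Ez_jz_j^T=y_jy_j^T\otimes I_m$. For an index set $J$, let $Z_J$ consist of the columns indexed by $J$, and let $\mathbb E_J$ integrate over $(g_j)_{j\in J}$ only.

### A. Two One-Sided Bounds

We use Gurvits's inequality [20], in the form without a homogeneity assumption (see [21]). Let $p(w_1,\dots,w_s)$ be a polynomial with nonnegative coefficients that does not vanish when all variables lie in the open upper half-plane. Then its coefficient of $w_1\cdots w_s$ is at least $e^{-s}\inf_{w>0}p(w)/\prod_jw_j$. The polynomials $\det(I+\sum_jw_jB_j)$ with $B_j\succeq0$ satisfy these hypotheses.

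**Lemma 10.** *Let $M$ have independent columns $v_1,\dots,v_s$ with $\mathbb Ev_jv_j^T=B_j$. Then*
$$\mathbb E\det(M^TM)\ge e^{-s}\inf_{w>0}\frac{\det(I+\sum_jw_jB_j)}{\prod_jw_j}.$$
*In particular, $\log\mathbb ED\ge c$.*

*Proof.* The coefficient of $w_1\cdots w_s$ in $\det(I+\sum_jw_jB_j)$ is linear in each $B_j$. It equals $\det(M^TM)$ when each $B_j$ is replaced by $v_jv_j^T$. By independence it is $\mathbb E\det(M^TM)$, and Gurvits's inequality applies. ∎

The bound in the other direction inserts the columns in random order. This device is taken from Radhakrishnan's proof of Bregman's theorem [22].

**Lemma 11.** $\mathbb E\log D\le c+\delta(2+\log m)$.

*Proof.* Fix $w>0$ and put $W=\sum_jw_jy_jy_j^T$. Since $W$ has rank $n$ and $m\ge2$, the objective in (5) attains its minimum along the ray through $w$. It therefore suffices to consider weights satisfying the corresponding stationarity condition,
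$$\mathrm{Tr}\,W(I+W)^{-1}=\delta.$$

For $0\le t\le1$, let $\Lambda=(I+(1-t)W)\otimes I_m$, and define
$$f_t(J)=\log\det\Lambda+\mathbb E\log\det(Z_J^T\Lambda^{-1}Z_J),$$
$$R_J=\Lambda^{-1}-\Lambda^{-1}Z_J(Z_J^T\Lambda^{-1}Z_J)^{-1}Z_J^T\Lambda^{-1}.$$
Here $0\preceq R_J\preceq I$. Differentiation and the Schur complement formula give
$$\partial_tf_t(J)=-\sum_jw_j\,\mathbb E\,\mathrm{Tr}(A_jR_J),\qquad f_t(J\cup j)-f_t(J\setminus j)=\mathbb E\log(z_j^TR_{J\setminus j}z_j).$$

Now let $J$ contain each index independently with probability $t$, and let $\varphi(t)$ be the mean of $f_t(J)$. Then $\varphi(0)=m\log\det(I+W)$ and $\varphi(1)=\mathbb E\log D$. With expectations also taken over $J$,
$$\varphi'(t)=-na+\sum_j\mathbb E\log(z_j^TR_{J\setminus j}z_j),\qquad a=\frac1n\sum_jw_j\,\mathbb E\,\mathrm{Tr}(A_jR_J)\ge0.$$

The matrix $\Lambda^{1/2}(R_{J\setminus j}-R_J)\Lambda^{1/2}$ is a projection of rank at most one. Also $\|\Lambda^{-1/2}A_j\Lambda^{-1/2}\|=y_j^T(I+(1-t)W)^{-1}y_j$. Hence, for $t<1$,
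$$\sum_jw_j\mathrm{Tr}\big(A_j(R_{J\setminus j}-R_J)\big)\le\mathrm{Tr}\,W\big(I+(1-t)W\big)^{-1}\le\frac\delta{1-t}.$$
Since $z_j$ is independent of $R_{J\setminus j}$, Jensen's inequality yields
$$\varphi'(t)\le-\sum_j\log w_j+n\big(\log(a+b)-a\big),\qquad b=\frac1{m(1-t)}.$$

The quantity $\log(a+b)-a$ is at most $b-1$, and it is at most $\log b$ when $b\ge1$. Its integral over $[0,1]$ is therefore at most
$$\int_0^{1-1/m}(b-1)\,{\rm d}t+\int_{1-1/m}^1\log b\,{\rm d}t=-1+\frac{2+\log m}m.$$
Integrating $\varphi'$ and taking the infimum over $w$ proves the lemma. ∎

### B. No Large Set of Columns Has Preferred Directions

It remains to compare $\mathbb E\log D$ with $\log\mathbb ED$. The determinant is a nonnegative quadratic form in each $g_j$, and the loss from Jensen's inequality is large only when that form is concentrated on a few directions. The next two lemmas show that this cannot happen for many columns at once.

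**Lemma 12.** *For every index set $J$ of size $s\ge1$ and all nonzero $g_1,\dots,g_n$,*
$$D\le\Big(\frac{e\delta}s\Big)^s\prod_{j\in J}\|g_j\|^2\;\mathbb E_JD.$$

*Proof.* By homogeneity, assume $\|g_j\|=1$ for $j\in J$. Let $Q$ project onto the orthogonal complement of the columns outside $J$. Then
$$\mathrm{Tr}\,Q=Km-n+s,\qquad D=\det(Z_{J^c}^TZ_{J^c})\det(Z_J^TQZ_J).$$
For positive $(w_j)_{j\in J}$, put $W=\sum_{j\in J}w_jy_jy_j^T$ and $B=Q(W\otimes I)Q$. By Lemma 10, applied to the columns $Qz_j$, it suffices to prove
$$\det(Z_J^TQZ_J)\le\Big(\frac\delta s\Big)^s\frac{\det(I+B)}{\prod_{j\in J}w_j}\quad\text{for all }w>0.\tag{9}$$

Since the $y_j$ are independent, $Q$ is injective on $\mathrm{span}\{y_j:j\in J\}\otimes\mathbb R^m$. Thus $B$ has rank $sm>s$. After minimizing the right side of (9) along the ray through $w$, we may assume $\mathrm{Tr}\,B(I+B)^{-1}=s$.

We have
$$Q(I+B)^{-1}Q\preceq(I+W)^{-1}\otimes I.\tag{10}$$
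Indeed, the quadratic form of the right side at $v$ is the maximum of $2p^Tv-p^T((I+W)\otimes I)p$ over all $p$. The left side gives the same maximum restricted to the range of $Q$.

Taking traces in (10) gives $Km-n\le m\,\mathrm{Tr}(I+W)^{-1}$, that is,
$$\mathrm{Tr}\,W(I+W)^{-1}\le\delta.$$
Let $M=QZ_J\,\mathrm{diag}(\sqrt{w_j})$. Using (10) again,
$$\mathrm{Tr}\big(M^T(I+B)^{-1}M\big)\le\sum_{j\in J}w_jy_j^T(I+W)^{-1}y_j\le\delta.$$

All eigenvalues of $(I+B)^{-1}$ lie in $(0,1]$. By interlacing, its compression to the range of $M$ has determinant at least $1/\det(I+B)$. The arithmetic–geometric mean inequality now gives
$$\frac{\det(M^TM)}{\det(I+B)}\le\det\big(M^T(I+B)^{-1}M\big)\le\Big(\frac\delta s\Big)^s,$$
which is (9). ∎

Fix an index set $U$ and nonzero values of the $g_j$ outside $U$. For $j\in U$, define $\rho_j\succeq0$ by
$$\frac{\mathbb E_{U\setminus j}D}{\mathbb E_UD}=g_j^T\rho_jg_j.$$
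Taking the mean over $g_j$ shows that $\mathrm{Tr}\,\rho_j=1$. We will use the elementary bound
$$\sum_{k=1}^{p}\min\Big(1,\frac bk\Big)\le b\Big(1+\log\max\big(1,\tfrac pb\big)\Big),\qquad b>0.\tag{11}$$

**Lemma 13.** $\sum_{j\in U}\mathrm{Tr}\,\rho_j^2\le50\,\delta\ell$.

*Proof.* Let $v_{j1},\dots,v_{jm}$ be orthonormal eigenvectors of $\rho_j$, with eigenvalues $\lambda_{jk}$. Give each $(k_j)\in\{1,\dots,m\}^U$ the mass
$$\frac{D\big|_{g_j=v_{jk_j},\ j\in U}}{\mathbb E_UD}.$$
The Gaussian mean of a quadratic form is the sum of its values on an orthonormal basis. These masses therefore form a probability distribution, under which $\Pr(k_j=k)=\lambda_{jk}$.

Apply Lemma 12 to any $s$ coordinates and sum over the remaining coordinates. This shows that any prescribed values of those $s$ coordinates have probability at most $(e\delta/s)^s$.

Take the $a$ pairs $(j,k)$ with the largest $\lambda_{jk}$, and let $\chi$ count those for which $k_j=k$. Expanding $2^\chi$ as a sum over subsets of these pairs gives
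$$\mathbb E\,2^\chi\le1+\sum_{s\ge1}\binom as\Big(\frac{e\delta}s\Big)^s\le\sum_{s\ge0}\frac{(ea\delta)^s}{(s!)^2}\le e^{2\sqrt{ea\delta}}.$$
By Jensen's inequality, the sum of the $a$ largest eigenvalues is $\mathbb E\chi\le5\sqrt{a\delta}$. The square of the $a$th largest is thus at most $\min(1,25\delta/a)$. There are at most $nm=\delta m^2$ eigenvalues, so (11) bounds the sum of their squares by $25\delta(1+2\log m)\le50\delta\ell$. ∎

### C. Revealing the Columns

**Lemma 14.** *If $\rho\succeq0$ has trace one and $g\sim\mathcal N(0,I_m)$, then*
$$\mathbb E(g^T\rho g)^{-1/8}\le\exp(C\,\mathrm{Tr}\,\rho^2).$$

*Proof.* Put $\zeta=g^T\rho g$. Then $\mathbb E\zeta=1$ and
$$\mathbb E(\zeta-1)^4=12(\mathrm{Tr}\,\rho^2)^2+48\,\mathrm{Tr}\,\rho^4\le60(\mathrm{Tr}\,\rho^2)^2.$$
Since $\zeta$ is a convex combination of squared standard Gaussians, convexity gives $\mathbb E\zeta^{-1/4}\le\mathbb E|\xi|^{-1/2}<\infty$, where $\xi\sim\mathcal N(0,1)$.

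For all $\zeta>0$,
$$\zeta^{-1/8}\le1-\tfrac18(\zeta-1)+C(\zeta-1)^2\zeta^{-1/8}.$$
This follows from Taylor's theorem near $1$ and the behavior of the two sides at $0$ and $\infty$. Taking expectations and applying the Cauchy–Schwarz inequality to the last term gives $\mathbb E\zeta^{-1/8}\le1+C\,\mathrm{Tr}\,\rho^2$. ∎

We now reveal the $g_j$ one at a time. When the unrevealed set $U$ has $k$ elements, choose the first $j\in U$ that minimizes $\mathrm{Tr}\,\rho_j^2$. By Lemma 13, this minimum is at most $\min(1,50\delta\ell/k)$.

The choice depends only on the vectors already revealed, so $g_j$ is conditionally standard Gaussian. Revealing it multiplies the conditional mean of $D$ by $g_j^T\rho_jg_j$, and the product of all $n$ factors is $D/\mathbb ED$. Applying Lemma 14 conditionally at each step, and then (11), we get
$$\mathbb E\Big(\frac D{\mathbb ED}\Big)^{-1/8}\le\exp\Big(C\sum_{k=1}^n\min\Big(1,\frac{50\delta\ell}k\Big)\Big)\le\exp(C\delta\ell^2).\tag{12}$$

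By Jensen's inequality, $\log\mathbb ED\le\mathbb E\log D+C\delta\ell^2$. Combining this with Lemmas 10 and 11 gives
$$c\le\log\mathbb ED\le\mathbb E\log D+C\delta\ell^2\le c+(C+2)\delta\ell^2.$$
This proves the first assertion of Theorem 5, and also $|\log\mathbb ED-c|\le C\delta\ell^2$. Finally,
$$\mathbb Ee^{|\log D-c|/8}\le e^{|\log\mathbb ED-c|/8}\Big[\mathbb E\Big(\frac D{\mathbb ED}\Big)^{1/8}+\mathbb E\Big(\frac D{\mathbb ED}\Big)^{-1/8}\Big].$$
The first expectation in brackets is at most one, and the second is bounded by (12). This proves the second assertion. ∎
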